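\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vP}{\mathbf{P}}
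\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vDel}{\boldsymbol{\Delta}}
\newcommand{\vGam}{\boldsymbol{\Gamma}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}

\title{Lower complexity bounds for large-scale bilinear saddle-point problems
with a preprocessed coupling matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouyang and Xu proved that first-order methods cannot solve bilinear saddle-point problems at a rate better than $1/t$. Their methods start with no information about the coupling matrix beyond its norm, so the bound does not cover preconditioning. We allow a method to store $S$ bits, computed at any cost from the $n\times n$ coupling matrix before the feasible sets are revealed. We prove that the normalized worst-case gap of a deterministic method after $t$ oracle calls is still $\Omega(2^{-S/n^2}/t)$. Storing a quantized copy of the matrix attains this order, apart from the usual term for the smooth part of the objective. Thus one stored bit per entry is worth a factor of two, and $O(n^2)$ bits are worth only a constant.

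The lower bound requires $n\ge C_0t^72^{6S/n^2}w\log n$, where $C_0$ is a constant and $w\ge3\log n$ is a precision parameter. It holds in two models. In the first, the stored bits are arbitrary, and each call answers, in $O(nw)$ bits, a question about the matrix from any fixed list of at most $2^{2^w}$ questions. In the second, the oracle returns exact matrix-vector products, and the preprocessing reads $w$ binary digits of each entry. The hard instances are games on two polytopes with many vertices, both fully known to the method. We also obtain lower bounds for affinely constrained and strongly convex problems.

\medskip
\noindent\textbf{Keywords} Saddle-point problems, first-order methods, preconditioning, information-based complexity, communication complexity

\noindent\textbf{Mathematics Subject Classification} 90C25, 90C47, 90C60, 65F08, 68Q17
\end{abstract}

\section{Introduction}

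A first-order method is seldom applied to raw data. A solver usually inspects the matrix first and keeps something that will shorten the iteration: a diagonal scaling \cite{PC}, an incomplete factorization, a deflation space, or the weights of a trained model. When one matrix is used in many problems, the cost of this inspection hardly matters. What matters is how much has to be stored and how many iterations remain.

We study this trade-off for the bilinear saddle-point problem (SPP)
\begin{equation}\label{eq:spp}
\min_{\vx\in X}\max_{\vy\in Y}\ \mathcal L(\vx,\vy):=f(\vx)+\langle\vA\vx-\vb,\vy\rangle-g(\vy).
\end{equation}
The matrix $\vA\in\RR^{n\times n}$ has spectral norm at most $L_A$. The sets $X$ and $Y$ are nonempty, compact and convex, and they lie in the Euclidean balls of radii $R_X$ and $R_Y$ about the origin. The functions $f,g:\RR^n\to\RR$ are convex, and $\nabla f$ is $L_f$-Lipschitz continuous. Put $\phi(\vx)=\max_{\vy\in Y}\mathcal L(\vx,\vy)$, $\psi(\vy)=\min_{\vx\in X}\mathcal L(\vx,\vy)$ and $\phi^*=\min_X\phi$. The \emph{gap} of $(\bar\vx,\bar\vy)\in X\times Y$ is $\phi(\bar\vx)-\psi(\bar\vy)$, and it is at least $\phi(\bar\vx)-\phi^*$.

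Ouyang and Xu \cite{OX} considered deterministic methods that learn about $f$ and $\vA$ only from the oracle
\begin{equation}\label{eq:oracle}
(\vx,\vy)\mapsto\big(\nabla f(\vx),\,\vA\vx,\,\vA^\top\vy\big).
\end{equation}
They showed that in high dimension the worst-case gap after $t$ calls is
\begin{equation}\label{eq:OX}
\Omega\left(\frac{L_fR_X^2}{t^2}+\frac{L_AR_XR_Y}{t}\right),
\end{equation}
which matches the smoothing method of Nesterov \cite{Nes}. Their proof rotates a fixed matrix in response to the queries. This is not possible once the method holds information that was computed from the whole matrix.

\subsection{Main goal}

The subject of this paper is the following question.
\begin{center}
\fbox{\parbox{0.88\linewidth}{If a method may store $S$ bits about $\vA$ in advance, how much of the bound \eqref{eq:OX} survives?}}
\end{center}

A \emph{method with an $S$-bit summary} works in two stages. In the first stage it sees $\vA$ and stores a string $\pi(\vA)\in\{0,1\}^S$. In the second stage it has this string and receives a complete description of $\vtheta=(X,Y,g,\vb)$. It then makes $t$ adaptive oracle calls and outputs $(\bar\vx,\bar\vy)\in X\times Y$. Both stages are deterministic, have unlimited computing power, and may depend on $n,t,L_f,L_A,R_X,R_Y$. The second stage has unlimited working memory.

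Some of the data must arrive after the summary is fixed, since otherwise $O(n\log(1/\varepsilon))$ bits could hold an $\varepsilon$-solution. Our lower bounds also need finite precision in one place, and either of the following assumptions will do. In both, $w$ is a positive integer, and increasing $w$ enlarges the class of methods.

\begin{assum}[digital oracle]\label{as:digital}
The map $\pi$ is arbitrary. There is a set $\cQ$ of at most $2^{2^w}$ \emph{questions}, fixed before $\vtheta$ is known. A question is any map from matrices to $\{0,1\}^{10nw}$. In each call the method chooses $q\in\cQ$ and a point $\vx$, and it receives $q(\vA)$ and $\nabla f(\vx)$.
\end{assum}

\begin{assum}[exact oracle, digital preprocessing]\label{as:exact}
Each call returns \eqref{eq:oracle} exactly, at arbitrary real vectors. The summary $\pi(\vA)$ is any function of the integers $\lfloor2^wA_{ij}/L_A\rfloor$.
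\end{assum}

For $S=0$, Assumption \ref{as:exact} includes the methods of \cite{OX}. Assumption \ref{as:digital} includes products with $\vA$ and $\vA^\top$ in $w$-bit arithmetic, and it includes much stronger oracles as well. With inputs and outputs of that precision, one call may solve a linear system with $\vA$, a weighted least squares problem, or a linear program with constraint matrix $\vA$.

\subsection{Main results}

Throughout, $n,t,w\ge1$ and $S\ge0$ are integers, $L_A,R_X,R_Y>0$, and logarithms are to base $2$. We work in the large-scale regime
\begin{equation}\label{eq:size}
n\ge2,\qquad w\ge3\log n,\qquad n\ge C_0\,t^7\,2^{6S/n^2}\,w\log n,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. We write $c=10^{-5}$. We have not optimized the constants or the exponents in \eqref{eq:size}.

\begin{theorem}[lower complexity bound for SPPs with a summary]\label{thm:main}
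Assume \eqref{eq:size}. For every method with an $S$-bit summary that satisfies Assumption \ref{as:digital} or Assumption \ref{as:exact}, there is an instance of \eqref{eq:spp} with $f=g=0$, $\vb=\vzero$ and polytopes $X,Y$ on which the output after $t$ calls satisfies
\[
\phi(\bar\vx)-\phi^*\ \ge\ c\,2^{-S/n^2}\,\frac{L_AR_XR_Y}{t}.
\]
\end{theorem}

The construction also gives counterparts of the feasibility bound and of the strongly convex bound in \cite{OX}.

\begin{theorem}[affinely constrained and strongly convex problems]\label{thm:variants}
Assume \eqref{eq:size}, and consider methods with an $S$-bit summary that satisfy Assumption \ref{as:digital} or Assumption \ref{as:exact} and make $t$ calls.
\begin{enumerate}
\item For every such method for $n\times2n$ matrices, there are a compact convex set $X\subset\RR^{2n}$ in the ball of radius $R_X$ and a matrix $\vA$ with $\|\vA\|\le L_A$ such that $\vA\vx=\vzero$ has a solution in $X$, while the output $\bar\vx\in X$ satisfies
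\[
\|\vA\bar\vx\|\ \ge\ \frac c4\,2^{-S/n^2}\,\frac{L_AR_X}{t}.
\]
\item Let $\mu>0$. There is a radius $R_X$ such that, for every such method, some instance of \eqref{eq:spp} with $f(\vx)=\frac\mu2\|\vx\|^2$ has
\[
\phi(\bar\vx)-\phi^*\ \ge\ \frac{c^2}2\,4^{-S/n^2}\,\frac{L_A^2R_Y^2}{\mu t^2}.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} is sharp in $t$ and in $S$, including the constant in the exponent.

\begin{theorem}[tightness]\label{thm:tight}
Assume \eqref{eq:size} and $t\ge3$. Among methods with an $S$-bit summary that satisfy Assumption \ref{as:exact}, the best worst-case gap on \eqref{eq:spp} after $t$ calls is, up to absolute constant factors,
\[
\frac{L_fR_X^2}{t^2}+2^{-S/n^2}\,\frac{L_AR_XR_Y}{t}.
\]
\end{theorem}

The summary that attains this order is a quantized copy of $\vA$. So, in the regime \eqref{eq:size}, no other use of the same storage improves the worst case by more than a constant factor.

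The hard instances are built from a tree of depth $t+1$. Each player chooses a path from the root to a leaf. Up to a small error, the payoff depends only on the node where the two paths separate, and $\vA$ acts as a referee there. One planted path beats all the others, so an accurate solution identifies it. The other branches are generated from matrices with the same summary as $\vA$, which makes the summary useless. We then show that $t$ calls are not enough to descend $t+1$ levels.

\subsection{Literature review}

We know of no earlier lower bound for \eqref{eq:spp} that allows stored information about $\vA$. The closest results and the sources of our techniques are as follows.

\smallskip
\noindent\textbf{Matrix-vector complexity.}
The bound \eqref{eq:OX} builds on the work of Nemirovsky \cite{Nem} on linear equations. Lower bounds for randomized linear solvers are proved in \cite{BHSW,DEM,Sha}. For games on a simplex, the complexity is now known up to logarithmic factors \cite{KS,KOS,WF}. In all of these lower bounds the method starts without any information computed from the matrix. They need smaller dimensions than \eqref{eq:size} in most cases, and their feasible sets are far simpler than ours.

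\smallskip
\noindent\textbf{Preprocessing and memory.}
Trade-offs between stored advice and oracle calls go back to Hellman \cite{Hel} and Yao \cite{Yao}. For linear systems such a trade-off is available. Eberly et al.\ \cite{EGGSV} factor the inverse of a suitably preconditioned matrix over a large finite field through a block Hankel matrix. Read as a data structure, their factorization stores $O(n^2/t)$ field elements and solves a system with $O(t)$ products. Theorem \ref{thm:main} excludes a trade-off of this shape for general SPPs in our models. Pan et al.\ \cite{PCSM} relate the number of stored solutions to the number of refinement steps in parametric optimization. The memory lower bounds in \cite{MSSV,MNS} restrict the working memory of a method that starts with no information, which is a different constraint from ours.

\smallskip
\noindent\textbf{Communication complexity.}
Under Assumption \ref{as:digital}, a method is a protocol between one party that holds $\vA$ and another that holds $\vtheta$. Protocols for convex optimization were first studied by Tsitsiklis and Luo \cite{TL}. Arjevani and Shamir \cite{AS} bound the number of rounds under structural assumptions on the local computations. Our argument belongs to the tradition of pointer chasing \cite{NW} and asymmetric round elimination \cite{MNSW}. The additional work here is to realize the pointers by a convex problem at accuracy of order $1/t$, inside an arbitrary class of matrices with a common summary.

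\smallskip
\noindent\textbf{Other ingredients.}
Settling a dispute at the first point of disagreement is familiar from refereed games \cite{FK}. Lemma \ref{lem:packing} is the bounded volume ratio of the trace-class ball \cite{ST}, and Lemma \ref{lem:family} uses Maurey's sampling argument \cite{Pis}. The extremal choice in Lemma \ref{lem:nu} is in the spirit of the density-restoring step in \cite{GLMWZ}, and Lemma \ref{lem:guess} is related to soft covering \cite{Wyn}. The upper bound is a routine combination of \cite{Tse} and \cite{CLO}. An explicit approximation of the matrix is used in a similar way in \cite{KOS}.

\subsection{Notation and outline}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. On $\RR^{n\times n}$ we also use
\[
\langle\vD,\vG\rangle_n=\tfrac1n\tr(\vD^\top\vG),\qquad |\vG|_2=\langle\vG,\vG\rangle_n^{1/2},\qquad |\vG|_1=\max_{\|\vD\|\le1}\langle\vD,\vG\rangle_n .
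\]
Thus $|\vG|_1$ is the mean of the singular values, and $|\vG|_1\le|\vG|_2\le\|\vG\|$. A \emph{cell} is the set of matrices with prescribed values of all $\lfloor2^wG_{ij}\rfloor$. Entropy and mutual information are written $\Ent$ and $\MI$. We fix
\begin{equation}\label{eq:param}
T=t+1,\qquad \beta=\frac{2^{-S/n^2}}{900},\qquad \eta=\frac{\beta}{48T}\ \ge\ \frac{c\,2^{-S/n^2}}{t}.
\end{equation}
By \eqref{eq:size}, the ratio of $n$ to $T^7\beta^{-6}w\log n$ exceeds any prescribed absolute constant once $C_0$ is large enough. We use this fact freely.

Section \ref{sec:family} extracts a large family of matrices with a common summary. Section \ref{sec:lower} states a key proposition about such families and derives Theorems \ref{thm:main} and \ref{thm:variants}. The proposition is proved in section \ref{sec:proof}. Section \ref{sec:tight} proves Theorem \ref{thm:tight}, and section \ref{sec:end} discusses what remains open.

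\section{A special family of matrices with a common summary}\label{sec:family}

In this section $L_A=1$. We first count well-separated matrices.

\begin{lemma}\label{lem:packing}
Let $n\ge2$ and $\rho>0$. There are at least $(18\rho)^{-n^2}$ matrices of spectral norm at most $\frac12$ whose pairwise distances in $|\cdot|_1$ exceed $\rho$.
\end{lemma}

\begin{proof}
Let $\cB_1,\cB_2,\cB_\infty$ be the unit balls of $|\cdot|_1,|\cdot|_2,\|\cdot\|$. If $\vGam$ has independent standard normal entries, then $\EE\|\vGam\|\le2\sqrt n$ \cite{Ver} and $\EE|\vGam|_2\ge\sqrt{(n^2-1)/n}$. The direction of $\vGam$ is independent of its length, so the mean of $\|\cdot\|$ over the boundary of $\cB_2$ is at most $3$. Polar coordinates and Jensen's inequality give $\vol\cB_\infty\ge3^{-n^2}\vol\cB_2$.

The ball $\cB_1$ is the polar of $\cB_\infty$. The Blaschke--Santal\'o inequality $\vol\cB_1\cdot\vol\cB_\infty\le(\vol\cB_2)^2$ \cite{Sch} therefore gives $\vol\cB_1\le3^{n^2}\vol\cB_2$. Take a maximal subset of $\frac12\cB_\infty$ with pairwise distances greater than $\rho$. The translates of $\rho\cB_1$ by its points cover $\frac12\cB_\infty$, and comparing volumes proves the claim.
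\end{proof}

The next lemma equips each matrix of a large family with a test matrix that distinguishes it from all the others. It is the only place where the length of the summary is used.

\begin{lemma}\label{lem:family}
Assume \eqref{eq:size}, and let $\pi:\RR^{n\times n}\to\{0,1\}^S$ be any map. There is a finite set $\cG$ of cell centers, each of spectral norm at most $\frac34$, such that $\pi$ is constant on $\cG$ and $\log|\cG|\ge\beta^4n^2$. Moreover, there are matrices $\vD_\vG$, $\vG\in\cG$, with $\|\vD_\vG\|\le1$ and with entries in $n^{-2}\mathbb Z$, such that
\begin{equation}\label{eq:margin}
\langle\vD_\vG-\vD_{\vG'},\vG\rangle_n\ge\beta\qquad\text{for all distinct }\vG,\vG'\in\cG .
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:packing} with $\rho=25\beta$ gives at least $2^{n^2+S}$ matrices. Move each one to the center of its cell. This changes it by at most $n2^{-w-1}\le\frac12n^{-2}$ in spectral norm. Put $\gamma=5\beta$. The moved matrices have norm at most $\frac34$, and their pairwise distances in $|\cdot|_1$ exceed $4\gamma$. By the pigeonhole principle, $\pi$ is constant on a set $\cP$ of at least $2^{n^2}$ of them.

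Let $k=\lceil4\gamma^{-4}\rceil$ and $M=2^{\lfloor n^2/(k+1)\rfloor-1}$. Then $\log M\ge\gamma^4n^2/6-2\ge\beta^4n^2$. Draw $\vG_1,\dots,\vG_M$ independently and uniformly from $\cP$, and set
\[
C_i=\frac2\gamma\conv\{\pm\vG_j:\ j\ne i\}.
\]
A point of $C_i$ is the mean of a random matrix with values among the $\pm\frac2\gamma\vG_j$, $j\ne i$. The average of $k$ independent copies has mean squared error at most $4/(\gamma^2k)\le\gamma^2$ in $|\cdot|_2$. There are at most $(2M)^k$ possible averages. Hence the matrices within $|\cdot|_1$-distance $\gamma$ of $C_i$ are covered by $(2M)^k$ balls of radius $2\gamma$, and each ball contains at most one point of $\cP$. Since $\vG_i$ is independent of $C_i$, the probability that some $\vG_i$ is within distance $\gamma$ of $C_i$ is at most $M(2M)^k2^{-n^2}\le\frac12$.

Fix a sample for which this does not happen, and let $\cG=\{\vG_1,\dots,\vG_M\}$. These matrices are distinct, because $\vG_j\in C_i$ for $j\ne i$. By the separation theorem there are $\vD_i$ with $\|\vD_i\|\le1$ and
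\[
1\ \ge\ \langle\vD_i,\vG_i\rangle_n\ \ge\ \gamma+\frac2\gamma\max_{j\ne i}|\langle\vD_i,\vG_j\rangle_n| .
\]
Thus $\langle\vD_i,\vG_i\rangle_n\ge\gamma$ and $\langle\vD_j,\vG_i\rangle_n\le\gamma/2$ for $j\ne i$. Obtain $\vD_{\vG_i}$ by rounding the entries of $\frac12\vD_i$ to the nearest multiples of $n^{-2}$. The rounding error has spectral norm at most $\frac1{2n}$. So $\|\vD_{\vG_i}\|\le1$, and the left side of \eqref{eq:margin} is at least $\gamma/4-1/n\ge\beta$.
\end{proof}

\section{Lower complexity bounds of methods with a summary}\label{sec:lower}

On the family $\cG$ the summary is a constant, and a method reduces to a decision tree. Given a set $\cQ$ of maps on $\cG$, a \emph{$t$-question strategy} chooses $q_1,\dots,q_t\in\cQ$ adaptively and deterministically, receives the answers $q_i(\vG)$, and produces an output that depends only on these answers. For a given set $Y$ we write $\phi_\vG(\vx)=\max_{\vy\in Y}\langle\vG\vx,\vy\rangle$.

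\begin{proposition}\label{pro:key}
Assume \eqref{eq:size}, and let $\cG$ be as in Lemma \ref{lem:family}. Let $\cQ$ be a nonempty set of at most $2^{2^w}$ maps on $\cG$, each taking at most $2^{10nw}$ values. Then there are polytopes $X,Y$ in the unit ball of $\RR^n$ and a probability distribution on $\cG$ with the following property. For every $t$-question strategy with output $\bar\vx\in X$, with probability at least $\frac78$ over $\vG$,
\begin{equation}\label{eq:key}
\phi_\vG(\bar\vx)\ge3\eta\qquad\text{and}\qquad\min_{\vx\in X}\phi_\vG(\vx)\le\eta .
\end{equation}
\end{proposition}

The strategy is chosen after $X$ and $Y$, so it may depend on them in any way. We prove the proposition in section \ref{sec:proof} and derive its consequences first.

\subsection{Simulating the exact oracle}

One exact product at a generic real vector identifies a member of a finite family. We avoid this by answering the queries for a nearby matrix in the same cell.

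\begin{lemma}\label{lem:simulate}
Assume \eqref{eq:size}, and let $\cG$ be as in Lemma \ref{lem:family}. There is a set $\cQ$ as in Proposition \ref{pro:key} with the following property. For every deterministic procedure that makes $t$ exact calls $(\vx,\vy)\mapsto(\vA\vx,\vA^\top\vy)$, there is a $t$-question strategy whose output on each $\vG\in\cG$ equals the output of the procedure on some matrix $\vA$ with $\|\vA-\vG\|<2^{-w-1}$.
\end{lemma}

\begin{proof}
Let $\cQ$ consist of the maps $\vG\mapsto(\vG\hat\vu,\vG^\top\hat\vv)$, where $\hat\vu,\hat\vv$ lie in the unit ball and have entries in $2^{-2w}\mathbb Z$. Then $\log|\cQ|\le8nw\le n^3\le2^w$. Each entry of an answer is a multiple of $2^{-3w-1}$ in $[-1,1]$, so a question has at most $2^{10nw}$ answers.

Let $\vP$ and $\vP'$ be the orthogonal projectors onto the spans of the vectors $\vx$ and of the vectors $\vy$ queried so far. We maintain a matrix $\vA$, initially $\vG$, with three properties:
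\begin{enumerate}
\item all answers given to the procedure are exact for $\vA$;
\item the strategy knows $\vA\vP$ and $\vP'\vA$;
\item $(\vI-\vP')(\vA-\vG)(\vI-\vP)=\vzero$.
\end{enumerate}
For a new query $(\vx,\vy)$, let $\vu$ and $\vv$ be the normalizations of $(\vI-\vP)\vx$ and $(\vI-\vP')\vy$, with a zero vector left as zero. Round their entries toward zero to obtain $\hat\vu$ and $\hat\vv$, and ask the corresponding question. Update
\[
\vA\leftarrow\vA+(\vI-\vP')\vG(\hat\vu-\vu)\vu^\top .
\]
This leaves $\vA\vP$ and $\vP'\vA$ unchanged. By the third property, the new matrix satisfies $\vA\vu=\vP'\vA\vu+(\vI-\vP')\vG\hat\vu$, and the strategy knows this vector. All three properties therefore hold after $\vP\leftarrow\vP+\vu\vu^\top$. Next perform the transposed update with $\vv$ and $\hat\vv$. The strategy now knows $\vA\vx$ and $\vA^\top\vy$ and passes them to the procedure.

There are $2t$ updates, each of norm at most $\sqrt n\,2^{-2w}$. Since $4t\sqrt n<n^3\le2^w$, the final matrix satisfies $\|\vA-\vG\|<2^{-w-1}$.
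\end{proof}

\subsection{Lower complexity bounds}

Both assumptions now lead to the same normalized statement.

\begin{lemma}\label{lem:normal}
Assume \eqref{eq:size} and $L_A=1$. Fix a summary map and an oracle as in Assumption \ref{as:digital} or Assumption \ref{as:exact}. There are polytopes $X_0,Y_0$ in the unit ball with the following property. For every deterministic procedure that reads $\pi(\vA)$, makes $t$ calls and outputs $\bar\vx\in X_0$, there is a matrix $\vA$ with $\|\vA\|\le1$ and
\begin{equation}\label{eq:normal}
\phi_\vA(\bar\vx)\ge\tfrac52\eta,\qquad\min_{\vx\in X_0}\phi_\vA(\vx)\le\tfrac32\eta,
\end{equation}
where $\phi_\vA$ is formed with $Y_0$.
\end{lemma}

\begin{proof}
Take $\cG$ from Lemma \ref{lem:family}, and run the procedure with the value that $\pi$ has on $\cG$. Under Assumption \ref{as:digital} this is a $t$-question strategy, and Proposition \ref{pro:key} gives the claim with $\vA=\vG$.

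Under Assumption \ref{as:exact}, apply Proposition \ref{pro:key} to the questions and the strategy of Lemma \ref{lem:simulate}. Choose $\vG$ satisfying \eqref{eq:key}, and let $\vA$ be the corresponding matrix. Since $\vG$ is a cell center and $\|\vA-\vG\|<2^{-w-1}$, the matrix $\vA$ lies in the same cell. Hence $\pi(\vA)=\pi(\vG)$, and the simulated run is the true run on $\vA$. Finally, $\|\vA\|\le1$, and $|\phi_\vA-\phi_\vG|\le n^{-3}\le\eta/2$ on the unit ball.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply the method to the sets $R_XX_0$ and $R_YY_0$ and the matrices $L_A\vA$. Dividing its output by $R_X$ gives a procedure as in Lemma \ref{lem:normal}. By \eqref{eq:normal}, its error on some matrix is at least $\eta L_AR_XR_Y$. The claim follows from \eqref{eq:param}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variants}]
For the first part, restrict the method to the matrices $\frac{L_A}2[\vA,\ -\vI]$ with $\|\vA\|\le1$. Its summary and its oracle can then be computed from a summary and an oracle for $\vA$ that satisfy the same assumption. Take $X_0,Y_0$ from Lemma \ref{lem:normal}, and let $X=\frac{R_X}2(X_0\times C)$, where
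\[
C=\big\{\vz:\ \|\vz\|\le1,\ \ \langle\vz,\vy\rangle\le\tfrac32\eta\ \text{ for all }\vy\in Y_0\big\}.
\]
Write the output as $\frac{R_X}2(\bar\vx,\bar\vz)$, and choose $\vA$ so that \eqref{eq:normal} holds. If $\vx^*$ minimizes $\phi_\vA$ on $X_0$, then $\vA\vx^*\in C$, so the problem is feasible. On the other hand, $\|\vA\bar\vx-\bar\vz\|\ge\phi_\vA(\bar\vx)-\frac32\eta\ge\eta$. The residual of the output is thus at least $\eta L_AR_X/4$.

For the second part, use the sets from the proof of Theorem \ref{thm:main} with $R_X=\eta L_AR_Y/\mu$. The gradients of $f$ do not depend on the matrix, and $0\le f\le\mu R_X^2/2$ on $X$. So the error on some matrix is at least $\eta L_AR_XR_Y-\mu R_X^2/2=\eta^2L_A^2R_Y^2/(2\mu)$.
\end{proof}

\begin{remark}
The sets and the distribution in Proposition \ref{pro:key} do not depend on the strategy. Under Assumption \ref{as:digital}, the second stage may therefore be randomized, as long as $\pi$ and $\cQ$ are fixed. By averaging, there is then one instance on which the bound holds with probability at least $\frac78$. We make no such claim under Assumption \ref{as:exact}, where the perturbation depends on the queries.
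\end{remark}

\section{Proof of Proposition \ref{pro:key}}\label{sec:proof}

A \emph{probe} is a vector $\vxi=(\vu,\vv)$ with $\vu,\vv\in\{\pm n^{-1/2}\}^n$. A random probe is always uniform. The \emph{response} of $\vG\in\cG$ to $\vxi$ is
\[
\zeta(\vG,\vxi)=(\vD_\vG\vu,\ \vD_\vG^\top\vv).
\]
Its entries are multiples of $n^{-5/2}$ in $[-1,1]$. Hence there are at most $2^h$ possible responses, where $h=6n\log n\le2nw$.

We use two standard estimates. There is an absolute constant $c_0>0$ such that, for a random probe $\vxi$, fixed $\va$ and $\vM$ with $\|\va\|\le3$ and $\|\vM\|\le2$, and $0<\sigma\le1$,
\begin{equation}\label{eq:conc}
\PP\big(|\va^\top\vxi|>\sigma\big)\le2e^{-c_0n\sigma^2},\qquad
\PP\big(|\vxi^\top\vM\vxi-\tfrac1n\tr\vM|>\sigma\big)\le2e^{-c_0n\sigma^2}.
\end{equation}
These are the Hoeffding and Hanson--Wright inequalities; see \cite{Ver}. Set
\[
E=\log|\cG|,\qquad\ell=10nw,\qquad\sigma=\frac\beta{8T^2},\qquad
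K=2^{\lceil10^6T^2\beta^{-4}w\log n\rceil},\qquad B=K^4 .
\]
We have $E\ge\beta^4n^2$ and $T\log B=O(T^3\beta^{-4}w\log n)$. So \eqref{eq:size} gives
\begin{equation}\label{eq:room}
100Th\le E,\qquad B^T2^{-E/2}\le0.01,\qquad 6T^2B^{2T}e^{-c_0n\sigma^2}\le0.01 .
\end{equation}
Also, each of $100T$, $\log B$, $\log|\cQ|$ and $\ell$ is at most $K^{1/3}$. Therefore
\begin{equation}\label{eq:count}
(B\,|\cQ|\,2^\ell)^T\le2^K,\qquad B\ge K(100TK)^2 .
\end{equation}

\subsection{A distribution on the family}

Under the uniform distribution on $\cG$, a short message about $\vG$ might reveal much about all of its responses. We choose a distribution for which this cannot happen.

\begin{lemma}\label{lem:nu}
Let $J=E/(100h)$. There is a distribution $\nu$ on $\cG$ such that $\vG\sim\nu$ satisfies $\Ent(\vG)\ge0.99E$ and
\begin{equation}\label{eq:sdpi}
\MI\big(W;\zeta(\vG,\vxi)\mid\vxi\big)\le\MI(W;\vG)/J
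\end{equation}
whenever $W$ takes finitely many values and the random probe $\vxi$ is independent of $(\vG,W)$.
\end{lemma}

\begin{proof}
Let $\nu$ maximize the continuous function $\Phi=\Ent(\vG)-J\,\Ent(\zeta(\vG,\vxi)\mid\vxi)$ over all distributions on $\cG$. Comparison with the uniform distribution gives $\Ent(\vG)\ge\Phi(\nu)\ge E-Jh=0.99E$. The conditional law of $\vG$ given any value of $W$ has $\Phi$ at most $\Phi(\nu)$. Averaging over $W$ gives
\[
\Ent(\vG\mid W)-J\,\Ent(\zeta\mid\vxi,W)\le\Ent(\vG)-J\,\Ent(\zeta\mid\vxi),
\]
which is \eqref{eq:sdpi}.
\end{proof}

A \emph{state of depth $j$} is a sequence $s=(\vxi_1,\vz_1,\dots,\vxi_j,\vz_j,\vxi_{j+1})$ of probes and responses. Its last probe is called \emph{open}. Let $\nu_s$ be $\nu$ conditioned on $\zeta(\vG,\vxi_i)=\vz_i$ for all $i\le j$. We consider only states for which this event has positive probability. Note that $\nu_s$ does not depend on the open probe.

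A \emph{random successor} of a state $s$ with open probe $\vxi$ is $(s,\zeta(\vH,\vxi),\vxi')$, where $\vH\sim\nu_s$ and $\vxi'$ is an independent random probe.

In the \emph{path experiment} we draw $\vG\sim\nu$ and independent probes $\vxi_1,\dots,\vxi_{T+1}$, put $\vz_i=\zeta(\vG,\vxi_i)$, and let $s_0,\dots,s_T$ be the resulting states. Given $s_j$, the matrix $\vG$ has law $\nu_{s_j}$. Hence $s_{j+1}$ is a random successor of $s_j$.

\subsection{A game on a random tree}

Take the complete $B$-ary tree of depth $T$. Give the root the state consisting of one random probe. Recursively, give the children of each node $a$ independent random successors of its state $s_a$. We call the tree with these states a \emph{labeled tree}. A \emph{planted pair} $(\lambda,\vG)$ for a labeled tree consists of a uniformly random leaf $\lambda$ and a matrix $\vG\sim\nu_{s_\lambda}$.

Let a leaf $\lambda$ have probes $\vxi_j=(\vu_j,\vv_j)$ and responses $\vz_j=(\vz_j',\vz_j'')$ for $j\le T$. Define
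\begin{equation}\label{eq:sets}
\vx_\lambda=\sum_{j=1}^T(\vu_j-\vz_j''),\qquad
\vy_\lambda=\sum_{j=1}^T(\vv_j+\vz_j'),\qquad
X=\frac{\conv\{\vx_\lambda\}}{\sqrt{6T}},\qquad
Y=\frac{\conv\{\vy_\lambda\}}{\sqrt{6T}},
\end{equation}
where the convex hulls are over all leaves. We say that $(\lambda,\vG)$ is \emph{winning} if $X$ and $Y$ lie in the unit ball and, for all leaves $\lambda'\ne\lambda$,
\begin{equation}\label{eq:win}
|\langle\vG\vx_\lambda,\vy_\lambda\rangle|\le\frac\beta8,\qquad
\langle\vG\vx_{\lambda'},\vy_\lambda\rangle\ge\frac{7\beta}8,\qquad
\langle\vG\vx_\lambda,\vy_{\lambda'}\rangle\le-\frac{7\beta}8 .
\end{equation}

\begin{lemma}\label{lem:win}
With probability at least $0.93$ over the labeled tree and the planted pair, the planted pair is winning.
\end{lemma}

\begin{proof}
Given the labeled tree, attach to the leaves independent matrices $\vG_\lambda\sim\nu_{s_\lambda}$. We may take the planted matrix to be the one attached to the planted leaf.

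\emph{The law of two paths.} Fix distinct leaves $\lambda,\lambda'$ whose last common ancestor has depth $k-1$. Write $\vG=\vG_\lambda$ and $\vG'=\vG_{\lambda'}$. The two paths and the two matrices can be generated as follows. Run the path experiment to obtain $\vG$ and the path to $\lambda$. Then draw $\vG'\sim\nu_{s_{k-1}}$. The path to $\lambda'$ has the probes $\vxi_i'=\vxi_i$ for $i\le k$, new random probes $\vxi_i'$ for $i>k$, and the responses of $\vG'$.

Three facts follow from this description. The matrix $\vG$ is independent of all the probes. The probes of index at least $k$ are independent of $(\vG,\vG',\vxi_1,\dots,\vxi_{k-1})$. The responses of $\vG$ and $\vG'$ to $\vxi_i$ agree for $i<k$.

\emph{Payoffs.} For $\vH\in\cG$ define the $n\times2n$ matrices $\vU_\vH=[\vI,\ -\vD_\vH^\top]$ and $\vV_\vH=[\vD_\vH,\ \vI]$. Their norms are at most $\sqrt2$, and
\begin{equation}\label{eq:trace}
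\tfrac1n\tr(\vV_{\vH'}^\top\vG\vU_\vH)=\langle\vD_{\vH'}-\vD_\vH,\vG\rangle_n .
\end{equation}
Put $\vH_i=\vG$ for $i<k$ and $\vH_i=\vG'$ for $i\ge k$. Then
\[
\langle\vG\vx_{\lambda'},\vy_\lambda\rangle=\sum_{i,j=1}^T\vxi_j^\top\,\vV_\vG^\top\vG\vU_{\vH_i}\,\vxi_i' .
\]
If $i=j\le k$, the term is a quadratic form in a probe that is independent of $(\vG,\vH_i)$. By \eqref{eq:trace}, its conditional mean is $0$ for $i<k$ and is $m:=\langle\vD_\vG-\vD_{\vG'},\vG\rangle_n$ for $i=k$. Every other term is a linear form in $\vxi_i'$, and this probe is independent of $(\vG,\vH_i,\vxi_j)$. So \eqref{eq:conc} applies to each term separately. If no term deviates by more than $\sigma$, the sum is within $T^2\sigma=\beta/8$ of $m$.

In the same way, $\langle\vG\vx_\lambda,\vy_{\lambda'}\rangle$ is within $\beta/8$ of $-m$, and $\langle\vG\vx_\lambda,\vy_\lambda\rangle$ is within $\beta/8$ of $0$, unless one of their terms deviates by more than $\sigma$.

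\emph{Norms.} We have $\vx_\lambda=\vU_\vG\sum_{j\le T}\vxi_j$ and $\vy_\lambda=\vV_\vG\sum_{j\le T}\vxi_j$. If $|\vxi_i^\top\vxi_j|\le\sigma$ for $i\ne j$, then $\|\sum_{j\le T}\vxi_j\|^2\le2T+T^2\sigma\le3T$. Both vectors then have squared norm at most $6T$.

Over all leaves and pairs of leaves, we have listed at most $3T^2B^{2T}$ deviations. By \eqref{eq:room}, none occurs with probability at least $0.99$. By \eqref{eq:margin}, the planted pair is then winning unless another leaf carries the planted matrix.

\emph{Repeated matrices.} Fix $\lambda$. In the path experiment, $\Ent(\vG\mid s_T)\ge0.99E-Th\ge0.98E$. Let $p$ be the probability that $\nu_{s_T}(\vG)\ge2^{-E/2}$. For each value of $s_T$, at most $2^{E/2}$ matrices have so large a mass. Hence
\[
\Ent(\vG\mid s_T)\le1+pE/2+(1-p)E,
\]
and $p\le0.04+2/E\le0.05$. Given $\vG$ and $s_T$, a fixed other leaf carries $\vG$ with probability $\nu_{s_{k-1}}(\vG)\le\nu_{s_T}(\vG)$. So some other leaf carries $\vG$ with probability at most $0.05+B^T2^{-E/2}\le0.06$.
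\end{proof}

\subsection{The planted leaf cannot be found with $t$ questions}

A \emph{transcript of length $j$} is a sequence $\tau=(q_1,r_1,\dots,q_j,r_j)$ of questions and answers. It determines the set
\[
\cR_\tau=\{\vG\in\cG:\ q_i(\vG)=r_i\text{ for all }i\le j\},
\]
which does not depend on the tree. We consider only pairs $(s,\tau)$ with $\nu_s(\cR_\tau)>0$. For a successor $s'$ of $s$, put
\[
\Lambda(s',\tau)=\frac{\nu_{s'}(\cR_\tau)}{\nu_s(\cR_\tau)} .
\]
This ratio measures how strongly the transcript favors that successor.

We first analyze a game without a tree, in which the probes are revealed one per round. Define $\Psi_T\equiv1$. For $j<T$, a state $s$ of depth $j$ with open probe $\vxi$, and a transcript $\tau$ of length $j$, define
\begin{equation}\label{eq:value}
\Psi_j(s,\tau)=\min_{q\in\cQ}\ \EE\Big[\ind\{\Lambda(s',\tau)\le K\}\ \Psi_{j+1}\big(s',(\tau,q,q(\vG))\big)\Big].
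\end{equation}
Here $\vG$ has law $\nu_s$ conditioned on $\cR_\tau$, and $s'=(s,\zeta(\vG,\vxi),\vxi')$ with an independent random probe $\vxi'$. All these values lie in $[0,1]$.

\begin{lemma}\label{lem:ideal}
If $s_0$ consists of one random probe, then $\EE\,\Psi_0(s_0,\emptyset)\ge0.99$.
\end{lemma}

\begin{proof}
Run the path experiment. Starting from $\tau_0=\emptyset$, let $q_{j+1}$ be a minimizer in \eqref{eq:value} for $(s_j,\tau_j)$, with ties broken by a fixed rule. Put $\tau_{j+1}=(\tau_j,q_{j+1},q_{j+1}(\vG))$ and $\Lambda_j=\Lambda(s_{j+1},\tau_j)$. Each question is determined by earlier observations. So, given $(s_j,\tau_j)$, the matrix $\vG$ has law $\nu_{s_j}$ conditioned on $\cR_{\tau_j}$. Unrolling \eqref{eq:value} gives
\[
\EE\,\Psi_0(s_0,\emptyset)=\PP(\Lambda_j\le K\text{ for all }0\le j<T).
\]
By Bayes' rule, $\Lambda_j=\PP(\vz_{j+1}\mid s_j,\tau_j)/\PP(\vz_{j+1}\mid s_j)$. Hence
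\[
\EE\log\Lambda_j=\MI(\tau_j;\vz_{j+1}\mid s_j),\qquad\EE\,\Lambda_j^{-1}\le1 .
\]

Let $W=(\vxi_1,\vz_1,\dots,\vxi_j,\vz_j,\tau_j)$. The questions in $\tau_j$ were chosen before $\vxi_{j+1}$ appeared, so $\vxi_{j+1}$ is independent of $(\vG,W)$. The probes in $W$ are independent of $\vG$. Given them, $W$ is determined by $j$ responses and $j$ answers. Therefore $\MI(W;\vG)\le T(h+\ell)\le12Tnw$. The chain rule and \eqref{eq:sdpi} now give
\[
\EE\log\Lambda_j\le\MI(W;\vz_{j+1}\mid\vxi_{j+1})\le\frac{12Tnw}J\le7200\,T\beta^{-4}w\log n=:\kappa .
\]
The negative part of $\log\Lambda_j$ is at most $\Lambda_j^{-1}$, so the positive part has mean at most $\kappa+1$. By Markov's inequality, $\PP(\Lambda_j>K)\le(\kappa+1)/\log K\le1/(100T)$. A union bound over $j$ completes the proof.
\end{proof}

An actual strategy sees all probes in the tree from the start. The next lemma shows that this does not help, because a node has so many children that sample averages over them are accurate for all transcripts at once.

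\begin{lemma}\label{lem:guess}
For a labeled tree, let $\epsilon_1$ be the largest probability, over the planted pair $(\lambda,\vG)$, with which a $t$-question strategy run on $\vG$ outputs $\lambda$. Then $\EE\,\epsilon_1\le0.04$.
\end{lemma}

\begin{proof}
Let $s'$ be a successor of a state $s$ of depth $j<T$, let $\tau$ have length $j$, and let $q\in\cQ$. Put
\[
Z(s',\tau,q)=\frac{\ind\{\Lambda(s',\tau)\le K\}}{\nu_s(\cR_\tau)}
\sum_{\vG\in\cR_\tau}\nu_{s'}(\vG)\,\Psi_{j+1}\big(s',(\tau,q,q(\vG))\big),
\]
where terms of zero mass are omitted. Then $0\le Z\le K$. The mean of $Z$ over a random successor $s'$ is the expectation in \eqref{eq:value}, so it is at least $\Psi_j(s,\tau)$.

Call the labeled tree \emph{balanced} if
\begin{equation}\label{eq:balanced}
\frac1B\sum_{a'\text{ child of }a}Z(s_{a'},\tau,q)\ \ge\ \Psi_j(s_a,\tau)-\frac1{100T}
\end{equation}
for all $j<T$, all nodes $a$ of depth $j$, all $\tau$ of length $j$ with $\nu_{s_a}(\cR_\tau)>0$, and all $q\in\cQ$. Given $s_a$, the summands are independent. By Hoeffding's inequality and \eqref{eq:count}, one instance of \eqref{eq:balanced} fails with probability at most $\exp(-2B/(100TK)^2)\le e^{-2K}$. There are at most $(B|\cQ|2^\ell)^T\le2^K$ instances. So the tree is balanced with probability at least $0.99$.

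Fix a balanced tree and any strategy. Append an arbitrary extra question after the strategy has produced its output. Below, $\tau$ ranges over the transcripts of the indicated length that the strategy can produce, and $q_\tau$ is the question it asks next. For each length, the sets $\cR_\tau$ partition $\cG$. Define
\begin{align*}
u_j&=B^{-j}\sum_{a\text{ of depth }j}\ \sum_{\tau\text{ of length }j}\nu_{s_a}(\cR_\tau)\,\Psi_j(s_a,\tau),\\
\tilde u_{j+1}&=B^{-j}\sum_{a\text{ of depth }j}\ \sum_{\tau\text{ of length }j}\nu_{s_a}(\cR_\tau)\,\frac1B\sum_{a'\text{ child of }a}Z(s_{a'},\tau,q_\tau).
\end{align*}
By \eqref{eq:balanced}, $\tilde u_{j+1}\ge u_j-1/(100T)$. Dropping the indicator from $Z$ turns $\tilde u_{j+1}$ into $u_{j+1}$, so $u_{j+1}\ge\tilde u_{j+1}$. Hence $\tilde u_T\ge u_0-0.01$, where $u_0=\Psi_0(s_{\rm root},\emptyset)$.

Since $\Psi_T\equiv1$, the number $\tilde u_T$ is the probability that the planted pair satisfies $\Lambda(s_\lambda,\tau)\le K$, where $\tau$ is the transcript of length $t$ produced on $\vG$. Each such transcript yields a single output. So the probability that $\Lambda(s_\lambda,\tau)\le K$ and the output is $\lambda$ is at most
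\[
B^{-T}\sum_{a\text{ of depth }t}\ \sum_{\tau\text{ of length }t}K\,\nu_{s_a}(\cR_\tau)=\frac KB\le0.01 .
\]
Thus $\epsilon_1\le1-u_0+0.02$ on balanced trees. Lemma \ref{lem:ideal} gives $\EE\,\epsilon_1\le0.01+0.02+0.01$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:key}]
For a labeled tree, let $\epsilon_2$ be the probability that the planted pair is not winning. By Lemmas \ref{lem:win} and \ref{lem:guess}, some labeled tree has $\epsilon_1+\epsilon_2\le0.11<\frac18$. Fix it, define $X,Y$ by \eqref{eq:sets}, and use the distribution of the planted matrix. Since $\epsilon_2<1$, both sets lie in the unit ball.

For every point of $X$, fix one representation as a convex combination of the vectors $\vx_{\lambda'}/\sqrt{6T}$. A strategy with output $\bar\vx\in X$ then names a leaf, namely one of largest weight in the representation of $\bar\vx$. With probability at least $\frac78$, the planted pair $(\lambda,\vG)$ is winning and the named leaf is not $\lambda$. In that case the weight $\alpha$ of $\lambda$ is at most $\frac12$, and \eqref{eq:win} gives
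\[
\phi_\vG(\bar\vx)\ \ge\ \Big\langle\vG\bar\vx,\frac{\vy_\lambda}{\sqrt{6T}}\Big\rangle\ \ge\ \frac1{6T}\Big((1-\alpha)\frac{7\beta}8-\alpha\frac\beta8\Big)\ \ge\ \frac{3\beta}{48T}=3\eta .
\]
Also by \eqref{eq:win}, $\phi_\vG(\vx_\lambda/\sqrt{6T})\le\beta/(48T)=\eta$.
\end{proof}

\section{Tightness of the lower complexity bound}\label{sec:tight}

We now describe a method that stores an approximation of $\vA$ and uses the oracle only to correct it. It is an accelerated version \cite{CLO} of the forward-backward-forward method \cite{Tse}. We include its analysis for completeness.

\begin{proposition}\label{pro:upper}
Let $t\ge3$ and $n2^{-w}\le2^{-S/n^2}$. There is a method with an $S$-bit summary that satisfies Assumption \ref{as:exact} and whose gap on every instance of \eqref{eq:spp} after $t$ calls is at most
\[
\frac{288L_fR_X^2}{t^2}+96\cdot2^{-S/n^2}\,\frac{L_AR_XR_Y}t .
\]
\end{proposition}

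\begin{proof}
By rescaling we may assume $R_X=R_Y=1$. Let $\rho=3\cdot2^{-S/n^2}$. The spectral unit ball has a $\rho$-net with at most $2^S$ points. For $\rho<1$ this follows from the volume bound $(3/\rho)^{n^2}$, and for $\rho\ge1$ the origin suffices. In each cell that meets the ball, choose a point of the ball and a nearest net point. The summary is the index of the net point chosen for the cell of $\vA/L_A$. A cell has diameter at most $n2^{-w}$. So the summary determines a matrix $\hat\vA$ for which $\vDel=\vA-\hat\vA$ satisfies $\|\vDel\|\le\delta:=4\cdot2^{-S/n^2}L_A$.

For $\vz=(\vx,\vy)$ put
\[
F_0(\vz)=(\hat\vA^\top\vy,\ \vb-\hat\vA\vx),\qquad F_1(\vz)=(\vDel^\top\vy,\ -\vDel\vx),\qquad F=F_0+F_1,
\]
and regard $f$ and $g$ as functions of $\vz$. Let $N=\lfloor t/3\rfloor$, $M=2L_f+N\delta$, $\alpha_k=2/(k+1)$ and $\gamma_k=k/M$. Start from any $\vz_0=\bar\vz_0\in X\times Y$. For $k=1,\dots,N$, set $\underline\vz_k=(1-\alpha_k)\bar\vz_{k-1}+\alpha_k\vz_{k-1}$, and find $\vv_k\in X\times Y$ such that
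\begin{equation}\label{eq:vi}
\Big\langle F_0(\vv_k)+F_1(\vz_{k-1})+\nabla f(\underline\vz_k)+\frac{\vv_k-\vz_{k-1}}{\gamma_k},\ \vv_k-\vz\Big\rangle+g(\vv_k)-g(\vz)\le0
\end{equation}
for all $\vz\in X\times Y$. This is the optimality condition of a strongly convex-concave problem with known data, so $\vv_k$ exists. Then set
\[
\vp_k=\vv_k-\gamma_k\big(F_1(\vv_k)-F_1(\vz_{k-1})\big),\qquad
\vz_k=\Proj_{X\times Y}(\vp_k),\qquad
\bar\vz_k=(1-\alpha_k)\bar\vz_{k-1}+\alpha_k\vv_k .
\]
An iteration calls the oracle at $\underline\vz_k$, $\vz_{k-1}$ and $\vv_k$.

Fix $\vz=(\vx,\vy)\in X\times Y$, and put $d_k=\|\vz_k-\vz\|^2$ and $e_k=\|\vv_k-\vz_{k-1}\|^2$. We have $\|\vp_k-\vv_k\|^2\le\gamma_k^2\delta^2e_k$ and $d_k\le\|\vp_k-\vz\|^2$. So \eqref{eq:vi} gives
\[
\langle F(\vv_k)+\nabla f(\underline\vz_k),\vv_k-\vz\rangle+g(\vv_k)-g(\vz)
\le\frac{\langle\vz_{k-1}-\vp_k,\vv_k-\vz\rangle}{\gamma_k}
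\le\frac{d_{k-1}-d_k-(1-\gamma_k^2\delta^2)e_k}{2\gamma_k}.
\]
Smoothness and convexity of $f$ give
\[
f(\bar\vz_k)\le(1-\alpha_k)f(\bar\vz_{k-1})+\alpha_kf(\vz)+\alpha_k\langle\nabla f(\underline\vz_k),\vv_k-\vz\rangle+\tfrac12L_f\alpha_k^2e_k .
\]
Let
\[
Q_k=\mathcal L(\bar\vx_k,\vy)-\mathcal L(\vx,\bar\vy_k)=(f+g)(\bar\vz_k)-(f+g)(\vz)+\langle F(\bar\vz_k),\bar\vz_k-\vz\rangle .
\]
The last term is affine in $\bar\vz_k$, and $g$ is convex. Moreover, $L_f\alpha_k\gamma_k+\gamma_k^2\delta^2\le(2L_f+N\delta)/M=1$. The two inequalities above therefore yield
\[
k(k+1)Q_k\le(k-1)kQ_{k-1}+M(d_{k-1}-d_k).
\]
Summing and using $d_0\le8$, we obtain $Q_N\le8M/(N(N+1))$. Maximize over $\vz$, and use $N\ge t/6$ and $N+1\ge t/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Under \eqref{eq:size} we have $n2^{-w}\le n^{-2}\le2^{-S/n^2}$, so Proposition \ref{pro:upper} gives the upper bound. Theorem \ref{thm:main} gives the second term of the lower bound.

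For the first term take $\vA=\vzero$, $\vb=\vzero$ and $g=0$. The summary is then a constant, and the method minimizes $f$ using $t$ gradients. By \cite{Nem}, or by \cite[section 4]{OX} with $L_A=0$, if $t<n/4-2$, then such a method has error $\Omega(L_fR_X^2/t^2)$ on some convex quadratic with $L_f$-Lipschitz gradient over the ball of radius $R_X$. The larger of the two lower bounds is at least half their sum.
\end{proof}

\begin{remark}
Proposition \ref{pro:upper} counts oracle calls only. Solving \eqref{eq:vi} takes many products with the stored matrix $\hat\vA$, so the proposition does not claim a gain in running time.
\end{remark}

\section{Concluding remarks}\label{sec:end}

In the regime \eqref{eq:size}, and with finite precision in either the oracle or the preprocessing, the $1/t$ lower bound of Ouyang and Xu survives every summary of $O(n^2)$ bits. With exact products and digital preprocessing, each further bit per entry improves the coupling term by a factor of two, up to one overall constant.

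Three limitations remain. First, we do not treat an arbitrary summary of a real matrix combined with exact products at real vectors. The union bound in Lemma \ref{lem:guess} needs finitely many transcripts, and we do not know whether this restriction is necessary.

Second, our polytopes have up to $B^T$ vertices, where $\log B^T=O(t^32^{4S/n^2}w\log n)$, and they depend on the summary map. Under Assumption \ref{as:digital} complicated sets are unavoidable, because one question can ask for an approximate solution of any problem with a short description. Under Assumption \ref{as:exact} it is open whether simple sets, such as boxes, already require $\Omega(n^2)$ stored bits for a speedup beyond a constant.

Third, \eqref{eq:size} confines $t$ to at most about $n^{1/7}$, whereas \eqref{eq:OX} holds for $t$ up to a constant multiple of $n$. We do not know how much a summary is worth for SPPs between these two ranges.

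\end{document}
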